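# How much do k surrogate constraints lose in convex maximization over a packing polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli and Schoen showed that, when all γ-extensions are finite, one optimally chosen surrogate constraint gives the same bound as a concavity cut. We ask how fast the bound improves when $k$ surrogate constraints are allowed. Consider the maximization of a positively homogeneous convex function over a packing polytope with $n$ variables and $m$ constraints. We prove that the worst ratio between the $k$-surrogate dual bound and the optimal value is $(1+o(1))\min\{m,\,n\ln k\}/k$ when $k\to\infty$, $m/k\to\infty$ and $k=o(\sqrt n\ln n)$. For all $m$, and all $k$ bounded by a fixed power of $n$, the ratio has order $\min\{\lceil m/k\rceil,\ n\ln(2k)/k+\sqrt n\}$. Multipliers achieving these guarantees can be found in polynomial time and do not depend on the objective function.

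KEYWORDS: convex maximization, surrogate dual, concavity cut, packing polytope, duality gap.

## 1 Introduction

A surrogate relaxation replaces a system of constraints by nonnegative combinations of them. We study how much is lost in this way for the problem

$$
v^*=\max\{f(\mathbf x):\ \mathbf x\in P\},\qquad P=\{\mathbf x\in\mathbb R^n_+:\ \mathbf A\mathbf x\le\mathbf b\},\tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $P$ is a *packing polytope*. This means that $\mathbf b>\mathbf 0$ and that $\mathbf A\in\mathbb R^{m\times n}_+$ has no zero column. Given multipliers $\mathbf U\in\mathbb R_+^{k\times m}$, let

$$
P_{\mathbf U}=\{\mathbf x\in\mathbb R^n_+:\ \mathbf{UAx}\le\mathbf{Ub}\},\qquad S(\mathbf U)=\sup_{\mathbf x\in P_{\mathbf U}}f(\mathbf x).
$$

The *$k$-surrogate dual bound* is $D_k=\inf_{\mathbf U}S(\mathbf U)$.

For $k=1$, Locatelli and Schoen [11], building on [3], proved that this bound is at least as strong as the one given by Tuy's concavity cut [14], and equivalent to it when all γ-extensions are finite. Thus $D_1\ge D_2\ge\dots\ge D_m=v^*$ leads from the concavity cut to the optimal value. Relaxations with several surrogate constraints go back to [9, 7], and an algorithm for optimizing their multipliers is given in [12]. Our question is how quickly the sequence must approach $v^*$.

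Let $G(n,m,k)$ be the worst ratio $D_k/v^*$ over problems (1) with at most $n$ variables, at most $m$ constraints, $v^*>0$, and $f$ positively homogeneous of degree one. Splitting the constraints into $k$ groups and averaging each group gives $G\le\lceil m/k\rceil$. The interesting case is therefore that of many constraints.

For this case, results from convex geometry apply once $k$ is of order $n$ or larger. By a lemma of Barvinok [2, Lemma 3.1], some $4n$ of the constraints already give ratio $3\sqrt n$. A finite field construction shows that, for symmetric convex bodies, polytopes of polynomial size cannot improve on the order $\sqrt n$ (see [6, Remark 5.5]). The same order, up to logarithmic factors, governs sketches of polynomial size for subadditive set functions [1, 4]; see also [8]. We know of no sharp estimate for $1\ll k\ll n$ and $m\gg n$. Small values of $k$ matter most here, since $P_{\mathbf U}$ has at most $\binom{n+k}{k}$ vertices.

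We prove that

$$
G(n,m,k)=(1+o(1))\,\frac{\min\{m,\ n\ln k\}}{k}
$$

when $k\to\infty$, $m/k\to\infty$ and $k=o(\sqrt n\ln n)$. In this range, plain grouping is asymptotically optimal in the worst case up to $m=n\ln k$. Beyond that point the ratio stops growing, to first order, and is $\ln k$ times that of the cube. We also determine $G$ up to constant factors whenever $k$ is polynomial in $n$. In particular, $\Theta(\sqrt n\ln n)$ surrogate constraints are necessary and sufficient to guarantee ratio $O(\sqrt n)$ on all packing polytopes.

Section 2 relates $D_k$ to concavity cuts and gives the ratio a geometric form. Sections 3 and 4 contain the upper and the lower bound. Section 5 combines them.

## 2 Concavity cuts and the k-surrogate dual

Conical algorithms (see [10]) use several concavity cuts by subdividing the orthant. Let $\mathbb R^n_+$ be the union of the cones $\mathbf Q_l\mathbb R^n_+$, $l=1,\dots,k$, where each $\mathbf Q_l$ is invertible. For $\gamma>f(\mathbf 0)$, the γ-extensions along their edges are given by

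$$
s_{lj}=\sup\{\lambda\ge0:\ f(\lambda\mathbf Q_l\mathbf e_j)\le\gamma\}.
$$

With the convention $1/\infty=0$, the validity of the concavity cut means that $f(\mathbf Q_l\boldsymbol\xi)\le\gamma$ whenever $\boldsymbol\xi\ge\mathbf 0$ and $\sum_j\xi_j/s_{lj}\le1$. Cone $l$ is discarded if

$$
\max\Big\{\sum_j\xi_j/s_{lj}:\ \mathbf{AQ}_l\boldsymbol\xi\le\mathbf b,\ \boldsymbol\xi\ge\mathbf 0\Big\}\le1.\tag{2}
$$

The duality argument of [11], used once for each cone, gives the following.

**Proposition 1** *If (2) holds for $l=1,\dots,k$, then $D_k\le\gamma$.*

*Proof.* By linear programming duality there are vectors $\mathbf u_l\ge\mathbf 0$ with $\mathbf u_l^T\mathbf b\le1$ and $\mathbf u_l^T\mathbf{AQ}_l\mathbf e_j\ge1/s_{lj}$ for all $j$. Take them as the rows of $\mathbf U$. Every $\mathbf x\in P_{\mathbf U}$ equals $\mathbf Q_l\boldsymbol\xi$ for some $l$ and some $\boldsymbol\xi\ge\mathbf 0$. Then $\sum_j\xi_j/s_{lj}\le\mathbf u_l^T\mathbf{Ax}\le1$, so $f(\mathbf x)\le\gamma$. □

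Our lower bounds for $D_k$ therefore also apply to every such subdivision into $k$ cones.

From now on we scale the constraints so that $\mathbf b=\mathbf 1$, and denote the rows of $\mathbf A$ by $\mathbf a_1,\dots,\mathbf a_m$. We may assume that every row of $\mathbf U$ sums to one. The surrogate constraints are then

$$
\mathbf y_l^T\mathbf x\le1,\qquad \mathbf y_l=\sum_iu_{li}\mathbf a_i,\qquad l=1,\dots,k.
$$

Define

$$
f_{\mathbf A}(\mathbf x)=\max_i\mathbf a_i^T\mathbf x,\qquad\rho(\mathbf A,\mathbf U)=\sup_{\mathbf x\in P_{\mathbf U}}f_{\mathbf A}(\mathbf x).
$$

When finite, $\rho(\mathbf A,\mathbf U)$ is the least $\rho$ such that $P_{\mathbf U}\subseteq\rho P$. So, for an arbitrary objective, $S(\mathbf U)$ is at most the optimal value of (1) with $\mathbf b$ multiplied by $\rho(\mathbf A,\mathbf U)$. For a positively homogeneous objective this says $S(\mathbf U)\le\rho(\mathbf A,\mathbf U)v^*$, with equality for $f=f_{\mathbf A}$. Hence

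$$
G(n,m,k)=\sup_{\mathbf A}\ \inf_{\mathbf U}\ \rho(\mathbf A,\mathbf U),
$$

where $\mathbf A$ ranges over nonnegative matrices with at most $m$ rows, at most $n$ columns, and no zero column. Repeating a column does not change $\rho$, so in upper bounds we may assume that there are exactly $n$ columns.

On the orthant, every linear inequality valid for $P$ is implied by a surrogate constraint. Thus $G$ is also the worst factor for outer approximation of a packing polytope by $\mathbf x\ge\mathbf 0$ and any $k$ further linear inequalities.

The next bounds are elementary.

**Proposition 2** *For all $n,m,k$,*

$$
\lceil\min\{m,n\}/k\rceil\le G(n,m,k)\le\min\{\lceil m/k\rceil,\ n\}.
$$

*Proof.* If the average of $r$ nonnegative numbers is at most $1$, each of them is at most $r$. Averaging groups of at most $\lceil m/k\rceil$ rows therefore gives the first upper bound. For the second, choose for each column a row containing its largest entry. The average $\mathbf y$ of these $n$ rows satisfies $\mathbf a_i\le n\mathbf y$ for all $i$.

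For the lower bound, let $\mathbf A$ be the identity matrix of order $d=\min\{m,n\}$. If $\rho=\rho(\mathbf A,\mathbf U)$ is finite, every column of $\mathbf U$ has an entry at least $1/\rho$. Some row of $\mathbf U$ contains $\lceil d/k\rceil$ such entries, so $\rho\ge\lceil d/k\rceil$. □

The sign condition on $\mathbf A$ cannot simply be dropped. Consider the constraints $(x_j-x_{j'})/\varepsilon\le1$ for $j\ne j'$, together with $\sum_jx_j/n\le1$. Let $f=f_{\mathbf A}$, so that $v^*=1$, and let $k<n$. If $P_{\mathbf U}$ is unbounded, then $S(\mathbf U)=\infty$. Otherwise, since $\mathbf 1\in P_{\mathbf U}$, some vertex of $P_{\mathbf U}$ has coordinate sum at least $n$. This vertex has a zero coordinate, so $S(\mathbf U)\ge1/\varepsilon$.

## 3 An upper bound for the ratio

The region $P_{\mathbf U}$ meets the $j$-th axis in a segment of length $1/g_j$, where

$$
g_j=\max_ly_{lj}.
$$

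We choose the multipliers so that the product of these lengths is nearly a local minimum. For $k=1$ this is the classical device of maximizing the product of the coordinates over an antiblocking body (see [5]). We write $\ln^+r=\ln\max\{r,1\}$.

**Lemma 1** *Let $1\le k\le n$ and $p=n/k$. There are convex combinations $\mathbf y_1,\dots,\mathbf y_k$ of the rows of $\mathbf A$ such that all $g_j$ are positive and, for every row $\mathbf a$ and every integer $t$ with $2\le t\le9p$,*

$$
\sum_{j=1}^n\ln^+\frac{a_j}{t\,g_j}\ \le\ p\ln\frac t{t-1}+\frac1{20n}.\tag{3}
$$

*For rational $\mathbf A$, their multipliers can be computed in polynomial time.*

*Proof.* Start with all $\mathbf y_l$ equal to the vector $\mathbf y$ in the proof of Proposition 2. A *move* replaces one $\mathbf y_l$ by $(1-1/t)\mathbf y_l+\mathbf a/t$, with $\mathbf a$ and $t$ as in the statement. As long as some move multiplies $\prod_jg_j$ by more than $1+1/(20n)$, perform it.

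Each $g_j$ starts at no less than $1/n$ times the maximum of column $j$, and never exceeds that maximum. So the process stops after $O(n^2\ln(2n))$ moves. There are polynomially many candidates for each move, and a move multiplies a common denominator of the multipliers by at most $9n$. The running time is therefore polynomial.

At termination, assign each $j$ to one index $l$ with $y_{lj}=g_j$. Some $l$ receives at most $p$ coordinates. Consider the move on this $\mathbf y_l$ defined by $\mathbf a$ and $t$, and let $g'_j$ be the resulting maxima. If $j$ is not assigned to $l$, then $g'_j\ge\max\{g_j,a_j/t\}$. If it is, then $g'_j\ge(1-1/t)\max\{g_j,a_j/t\}$. Consequently

$$
\frac1{20n}\ \ge\ \sum_j\ln\frac{g'_j}{g_j}\ \ge\ \sum_j\ln^+\frac{a_j}{t\,g_j}-p\ln\frac t{t-1}.\qquad\square
$$

The right-hand sides of (3) telescope when summed over $t$. This produces the logarithm in the next theorem, with coefficient one.

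**Theorem 1** *Let $1\le k\le n$. There is a matrix $\mathbf U$ with $k+1$ rows such that, for every $\varepsilon\in(0,1)$,*

$$
\rho(\mathbf A,\mathbf U)\le\frac1{1-\varepsilon}\left[\frac nk\ln\frac{9k}\varepsilon+\Big(10+4\ln\frac1\varepsilon\Big)\sqrt n\right].
$$

*For rational $\mathbf A$ it can be computed in polynomial time.*

*Proof.* Take $\mathbf y_1,\dots,\mathbf y_k$ from Lemma 1. Add the constraint $\mathbf z^T\mathbf x\le1$, where $\mathbf z$ is the vector that the same lemma gives for $k=1$. Fix $\mathbf x\in P_{\mathbf U}$ and a row $\mathbf a$. Put

$$
p=\frac nk,\qquad r_j=\frac{a_j}{g_j},\qquad\xi_j=g_jx_j,\qquad J=\{j:\ a_j>9\sqrt n\,z_j\}.
$$

Apply (3) for $\mathbf z$ with $t=\lceil\sqrt n\rceil+1\le3\sqrt n$. Each $j\in J$ contributes more than $1$ to the left-hand side, and $\ln\frac t{t-1}\le\frac1{t-1}$. Thus $|J|\le2\sqrt n$. The surrogate constraints now give

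$$
\sum_{j\notin J}a_jx_j\le9\sqrt n,\qquad0\le\xi_j\le1,\qquad\sum_{j\in J}\xi_j\le\min\{k,2\sqrt n\},\tag{4}
$$

where we used $\sum_j\xi_j\le\sum_l\mathbf y_l^T\mathbf x\le k$.

Next apply (3) for $\mathbf y_1,\dots,\mathbf y_k$ with $t=\lceil p\rceil+1\le3p$. This gives $r_j\le e^{21/20}t\le9p$ for all $j$.

Let $\tau=\lceil p/k\rceil+1$, and sum (3) over the integers $t$ with $\tau\le t\le9p$. The terms $\ln^+(r_j/t)$ are nonincreasing in $t$ and vanish for $t\ge9p$. Therefore

$$
\sum_j\varphi(r_j)\le p\ln(9k)+1,\qquad\text{where }\ \varphi(r)=\int_\tau^\infty\ln^+\frac rt\,dt.\tag{5}
$$

We claim that

$$
(1-\varepsilon)r\le\varphi(r)+\tau\ln(1/\varepsilon)\qquad\text{for all }r\ge0.\tag{6}
$$

For $r\le\tau$ this follows from $1-\varepsilon\le\ln(1/\varepsilon)$. For $r>\tau$ we have $\varphi(r)=r-\tau-\tau\ln(r/\tau)$, and (6) is the inequality $\ln(\varepsilon r/\tau)\le\varepsilon r/\tau-1$.

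Multiply (6), with $r=r_j$, by $\xi_j$ and sum over $J$. By (4), (5) and $\tau\le p/k+2$,

$$
(1-\varepsilon)\sum_{j\in J}a_jx_j\le p\ln(9k)+1+(p+4\sqrt n)\ln(1/\varepsilon).
$$

Together with the first inequality in (4), this gives the required bound on $\mathbf a^T\mathbf x$. □

## 4 A matching lower bound

The cube only gives the lower bound $\lceil n/k\rceil$. We now show that both the logarithm and its coefficient in Theorem 1 are necessary.

**Theorem 2** *For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$, $n\ge k^{3/2}$ and $m\ge1$,*

$$
G(n,m,k)\ge(1-\varepsilon)\,\frac{\min\{m,\ n\ln k\}}k.
$$

The matrix will be random, with heavy-tailed entries. The difficulty is that the multipliers may depend on the whole matrix. We first treat a family of only $e^{o(n)}$ multiplier matrices. We then pass to arbitrary multipliers by sampling, in the spirit of Maurey's empirical method [13].

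By Proposition 2 and monotonicity in $m$, it suffices to consider $n\le m\le n\ln k$. Fix $\delta\in(0,1/10)$ and put $T=\ln(2/\delta)$. Throughout this section $k$ is large in terms of $\delta$, and $o(1)$ refers to $k\to\infty$, uniformly in all other data except $\delta$. Set

$$
\Lambda=\ln k,\qquad p=\frac nk,\qquad\eta=\frac1{\Lambda^2},\qquad M=\frac p{\Lambda^6},\qquad h=\frac k{\Lambda^7},
$$

$$
N=\Big\lceil\frac p{\Lambda^2}\Big\rceil,\qquad L=\ln\frac{Mh}p=\Lambda-13\ln\Lambda.
$$

Since $p\ge n^{1/3}\ge\sqrt k$, we have $N\le2p/\Lambda^2$.

Let $X$ be a random variable with density $1/(kt^2)$ on $[p/h,M]$ and its remaining mass at $0$. Then

$$
\Pr(X>0)\le\frac hn,\qquad\mathbb EX=\frac Lk,\qquad\Pr(X>t)\le\frac1{kt}\quad(t>0).\tag{7}
$$

We start from an $m\times n$ matrix whose entries $a_{ij}$ are independent copies of $X$. Let $V_i=\{j:a_{ij}>0\}$.

We use two standard Chernoff bounds. If $Z$ is a sum of independent variables with values in $[0,B]$, and $t\ge\mu=\mathbb EZ$ is positive, then

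$$
\Pr(Z\ge t)\le(e\mu/t)^{t/B},\tag{8}
$$

$$
\Pr(|Z-\mu|\ge\theta t)\le2e^{-\theta^2t/(3B)}\qquad(0<\theta\le1).\tag{9}
$$

A *sample* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of multisets, each consisting of $N$ row indices. With $1/0=\infty$, it defines

$$
\mathbf z_l=\frac1N\sum_{i\in\sigma_l}\mathbf a_i,\qquad w_j=\min\Big\{T,\ \frac1{\max_lz_{lj}}\Big\},\qquad H_l=\{j:\ z_{lj}\ge\eta/2\}.
$$

Since $m/N\le k\Lambda^3$, the number of samples is at most

$$
\big(e(m+N)/N\big)^{kN}\le e^{2kN\Lambda}\le e^{4n/\Lambda}.\tag{10}
$$

**Lemma 2** *For each fixed sample,*

$$
\Pr\Big(\sum_jw_j<(1-\delta)n\Big)\le e^{-\delta^2n/(8T^2)}.
$$

*Proof.* Fix $j$ and write $z_{lj}=\sum_i\nu_{li}a_{ij}$, where $\nu_{li}\ge0$ and $\sum_i\nu_{li}=1$. Let $Y=\max_{l,i}\nu_{li}a_{ij}$ be the largest single term in these $k$ sums. The numbers $\nu_i=\max_l\nu_{li}$ lie in $[0,1]$ and have sum at most $k$. By (7) and Bernoulli's inequality, for $0<t\le T$,

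$$
\Pr(Y\le1/t)\ge\prod_i(1-t\nu_i/k)\ge(1-t/k)^k.
$$

Integrating over $t$ gives

$$
\mathbb E\min\{T,1/Y\}\ge1-e^{-T}-o(1)=1-\delta/2-o(1).
$$

For a given $l$, the probability that two of the terms $\nu_{li}a_{ij}$ exceed $\eta$ is at most $(k\eta)^{-2}=\Lambda^4/k^2$. The sum of the terms not exceeding $\eta$ has mean at most $L/k$. By (8), it exceeds $2/\Lambda$ with probability at most $k^{-2}$. A union bound over $l$ shows that

$$
\max_lz_{lj}\le Y+2/\Lambda
$$

with probability $1-o(1)$.

The function $y\mapsto\min\{T,1/y\}$ is nonincreasing and $T^2$-Lipschitz on $[0,\infty)$. Hence $\mathbb Ew_j\ge1-3\delta/4$. The $w_j$ are independent and lie in $[0,T]$, so Hoeffding's inequality completes the proof. □

We call row $i$ *good* for a sample if it has the following two properties.

- **(G1)** $\sum_{j\in V_i}\min\{z_{lj},\eta\}\le2/\Lambda$ for every $l$.
- **(G2)** Some $J\subseteq V_i$ satisfies $|J\cap H_l|\le1$ for every $l$, and $\sum_{j\in J}a_{ij}w_j\ge(1-2\delta)pL$.

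**Lemma 3** *There is an $m'\times n$ matrix with entries in $[0,M]$, where $(1-\delta)m\le m'\le m$, such that:*

*(a) $|V_i|\le k$ for every $i$;*

*(b) $\sum_{j\in V_i}a_{i'j}\le10M$ for all $i\ne i'$;*

*(c) for every sample of its rows, all but at most $\delta m'$ rows are good.*

*Proof.* Call a row of the random matrix *regular* if $|V_i|\le k$ and $\sum_ja_{ij}\le2pL$. We have $\mathbb E|V_i|\le h=o(k)$, and the expected row sum is $pL$. By Markov's inequality and (9), each row is regular with probability $1-o(1)$. So, with probability $1-o(1)$, at least $(1-\delta)m$ rows are regular. The final matrix will consist of the regular rows, which gives (a).

The sum in (b) has $n$ independent terms in $[0,M]$, and its mean is at most $hL/k\le M/p$. By (8), it exceeds $10M$ with probability at most $p^{-10}\le n^{-10/3}$. There are at most $n^2\Lambda^2$ pairs of rows, so (b) holds with probability $1-o(1)$.

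For (c), fix a sample of the original $m$ indices and condition on the rows occurring in it. Suppose that they are regular and that $\sum_jw_j\ge(1-\delta)n$. Then

$$
\sum_jz_{lj}\le2pL,\qquad|H_l|\le4p\Lambda^3\qquad\text{for all }l.
$$

We show that a row $i$ outside the sample is good with conditional probability $1-o(1)$.

The sum in (G1) has independent terms in $[0,\eta]$ and mean at most $2pLh/n\le2\Lambda^{-6}$. By (8), it exceeds $2/\Lambda$ with probability at most $k^{-2}$. Thus (G1) fails with probability at most $1/k$.

The sum $W=\sum_ja_{ij}w_j$ has mean at least $(1-\delta)pL$ and variance at most $T^2MpL=o((pL)^2)$. By Chebyshev's inequality, $W\ge(1-3\delta/2)pL$ with probability $1-o(1)$. Form $J$ by removing from $V_i$ every index that lies in some $H_l$ together with another index of $V_i$. By (7), the expected contribution of the removed indices to $W$ is at most

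$$
\sum_l|H_l|^2\cdot T\cdot\frac Lk\cdot\frac hn\ \le\ \frac{16\,TpL}\Lambda.
$$

By Markov's inequality, this contribution is at most $\delta pL/2$ with probability $1-o(1)$. This proves (G2).

So the rows outside the sample fail to be good independently, each with probability at most some $\pi=o(1)$. The probability that at least $\delta m/4$ of them fail is at most $2^m\pi^{\delta m/4}\le e^{-m}$. The sample itself contains at most $kN\le2n/\Lambda^2\le\delta m/4$ rows.

By (10) and Lemma 2, the probability that some sample of regular rows has more than $\delta m/2$ rows that are not good is therefore at most

$$
e^{4n/\Lambda}\Big(e^{-\delta^2n/(8T^2)}+e^{-m}\Big)=o(1).
$$

Since $\delta m/2\le\delta m'$, property (c) follows. □

*Proof of Theorem 2.* Fix the matrix $\mathbf A$ of Lemma 3. Let $\mathbf U$ be any $k\times m'$ multiplier matrix with row sums one, and let $\mathbf y_1,\dots,\mathbf y_k$ be its surrogate constraints. We construct a point of $P_{\mathbf U}$ at which some row of $\mathbf A$ is large.

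*Step 1: sampling the multipliers.* For each $i$ and $l$, put

$$
K_{il}=\{j\in V_i:\ y_{lj}<\eta\},\qquad\beta_{il}=\sum_{j\in K_{il}}(y_{lj}-u_{li}a_{ij}).
$$

Form a random sample by drawing the $N$ elements of each $\sigma_l$ independently from the distribution $(u_{li})_i$. Call the sample *faithful* to row $i$ if, for every $l$,

$$
|z_{lj}-y_{lj}|\le\delta\max\{y_{lj},\eta\}\qquad\text{for all }j\in V_i,\tag{11}
$$

$$
\beta_{il}\le\max\Big\{\eta,\ 2\sum_{j\in K_{il}}z_{lj}\Big\}.\tag{12}
$$

The variable $z_{lj}$ has mean $y_{lj}$ and is a sum of independent terms bounded by $M/N\le\Lambda^{-4}$. By (9) and (a), the probability that (11) fails for some $l$ is at most $2k^2e^{-\delta^2\Lambda^2/3}=o(1)$.

For (12) we may assume $\beta_{il}>\eta$. Let $Z$ be the contribution to $\sum_{j\in K_{il}}z_{lj}$ of the draws different from $i$. Its mean is $\beta_{il}$, and by (b) each draw contributes at most $10\Lambda^{-4}$. By (9),

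$$
\Pr(Z\le\beta_{il}/2)\le2e^{-\Lambda^2/120}=o(1/k).
$$

Thus the sample is faithful to any given row with probability $1-o(1)$. We fix a sample that is faithful to all but at most $\delta m'$ rows.

*Step 2: choosing a row.* The entries of $\mathbf U$ sum to $k$. Hence more than $3\delta m'$ indices $i$ satisfy

$$
\sum_lu_{li}\le\kappa:=\frac k{(1-3\delta)m'}.\tag{13}
$$

By (c), we can fix a good row $i$ that satisfies (13) and to which the sample is faithful.

If $j\in K_{il}$, then (11) gives $z_{lj}\le2\eta$, and so $z_{lj}\le2\min\{z_{lj},\eta\}$. By (12) and (G1),

$$
\beta_{il}\le8/\Lambda\qquad\text{for every }l.\tag{14}
$$

If $j\in V_i\setminus K_{il}$, then (11) gives $z_{lj}\ge(1-\delta)y_{lj}\ge\eta/2$. In this case

$$
j\in H_l\qquad\text{and}\qquad w_jy_{lj}\le\frac1{1-\delta}.\tag{15}
$$

*Step 3: choosing a point.* Call $l$ *special* if $u_{li}>\delta\kappa$. By (13), there are at most $1/\delta$ special indices. Take $J$ from (G2), and obtain $J'$ by deleting its elements that lie in $H_l$ for some special $l$. At most $1/\delta$ elements are deleted, so

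$$
\sum_{j\in J'}a_{ij}w_j\ge(1-2\delta)pL-TM/\delta\ge(1-3\delta)pL.
$$

There is therefore a vector $\mathbf x$ supported on $J'$, with $0\le x_j\le w_j$, such that

$$
\mathbf a_i^T\mathbf x=v:=(1-3\delta)\min\{m'/k,\ pL\}.
$$

Observe that $\kappa v\le1$. For every $l$, (14) and (15) give

$$
\mathbf y_l^T\mathbf x=u_{li}v+\sum_{j\in J'}(y_{lj}-u_{li}a_{ij})x_j\ \le\ u_{li}v+\frac{8T}\Lambda+\frac{|J'\cap H_l|}{1-\delta}.
$$

If $l$ is special, the first term on the right is at most $1$ and the last is zero. Otherwise the first is at most $\delta$ and the last is at most $1/(1-\delta)$. In both cases $\mathbf y_l^T\mathbf x\le1+3\delta$, so $\mathbf x/(1+3\delta)\in P_{\mathbf U}$.

Finally, $m'\ge(1-\delta)m$ and $pL\ge(1-\delta)p\Lambda\ge(1-\delta)m/k$. Hence

$$
\rho(\mathbf A,\mathbf U)\ge\frac{(1-3\delta)(1-\delta)}{1+3\delta}\cdot\frac mk.
$$

Since $\mathbf x$ is supported on $V_i$, this remains true after the zero columns of $\mathbf A$ are deleted. Taking $\delta$ small in terms of $\varepsilon$ proves the theorem. □

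### The case of many surrogate constraints

The term $\sqrt n$ in Theorem 1 is also needed. For this we use the known finite field construction mentioned in the introduction (see [6, Remark 5.5]). We give the short argument in order to record the dependence on $m$.

**Proposition 3** *If $\alpha\ge1$ is an integer and $k\le n^\alpha$, then*

$$
G(n,m,k)\ge\frac12\min\Big\{\frac{\sqrt n}{8\alpha},\ \frac mk\Big\}.
$$

*Proof.* Since $G\ge1$, we may assume $\sqrt n>16\alpha$. Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, and let $d=4\alpha$. Then $d<q$ and $q^d\ge n^\alpha\ge k$.

Let the rows of $\mathbf A$ be the incidence vectors, in $\mathbb F_q^2$, of the graphs of $m'=\min\{m,q^{d+1}\}$ distinct polynomials of degree at most $d$. Delete any zero columns. Each graph has $q$ points, and two graphs share at most $d$ points.

Given $\mathbf U$, choose $i$ with $\sum_lu_{li}\le k/m'$ and put $\mathbf x=\mathbf a_i$. Then $\mathbf a_i^T\mathbf x=q$, while $\mathbf y_l^T\mathbf x\le d+qk/m'$ for all $l$. Hence

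$$
\rho(\mathbf A,\mathbf U)\ge\frac q{d+qk/m'}\ge\frac12\min\Big\{\frac qd,\ \frac{m'}k\Big\}.
$$

The claim follows from $m'/k\ge\min\{m/k,q\}$. □

## 5 The relation between the ratio and the number of surrogate constraints

We can now prove the result announced in the introduction. Let

$$
\Gamma(n,m,k)=\min\Big\{\Big\lceil\frac mk\Big\rceil,\ \frac{n\ln(2k)}k+\sqrt n\Big\}.
$$

**Theorem 3**

*(i) If $k\to\infty$, $m/k\to\infty$ and $k=o(\sqrt n\ln n)$, then*

$$
G(n,m,k)=(1+o(1))\,\frac{\min\{m,\ n\ln k\}}k.
$$

*(ii) There is an absolute constant $C$ such that $G\le C\,\Gamma$ for all $n,m,k$. For each integer $\alpha\ge1$ there is $c_\alpha>0$ such that $G\ge c_\alpha\Gamma$ whenever $k\le n^\alpha$.*

*For rational data, multipliers achieving the upper bounds can be computed in polynomial time from $\mathbf A$, $\mathbf b$ and $k$ alone.*

*Proof.* (i) Eventually $n\ge k^{3/2}$, so Theorem 2 gives the lower bound.

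By considering the cases $k\le n^{1/4}$ and $k>n^{1/4}$, we see that the assumptions imply $k/\ln k=o(\sqrt n)$. Equivalently, $\sqrt n=o(n\ln k/k)$. Theorem 1, with $k-1$ in place of $k$, then gives

$$
G\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{n\ln k}k
$$

for every fixed $\varepsilon\in(0,1)$. Proposition 2 gives $G\le(1+o(1))m/k$.

(ii) The bound $G\le\lceil m/k\rceil$ and the case $k=1$ are covered by Proposition 2. For $k\ge2$, apply Theorem 1 with $\varepsilon=1/2$ and with $\min\{k-1,n\}$ in place of $k$. This proves $G\le C\,\Gamma$.

For the lower bound, write

$$
\Gamma\le1+\min\Big\{\frac mk,\ \sqrt n\Big\}+\frac{\min\{m,\ n\ln(2k)\}}k.
$$

The first term is at most $G$. The second is at most $16\alpha G$ by Proposition 3. For the third, let $k_0\ge2$ be given by Theorem 2 with $\varepsilon=1/2$, and distinguish three cases.

- If $k<k_0$, the term is $O(G)$ by Proposition 2.
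- If $k\ge k_0$ and $n\ge k^{3/2}$, it is $O(G)$ by Theorem 2.
- If $n<k^{3/2}$, then $n\ln(2k)/k\le\sqrt n\,k^{-1/4}\ln(2k)=O(\sqrt n)$, so it is at most a constant times the second term.

In all the upper bounds, the multipliers come from Proposition 2 or Theorem 1, which proves the last assertion. □

## Conclusions

For positively homogeneous convex objectives over packing polytopes with many constraints, a single surrogate constraint can lose a factor $n$, and so can the concavity cut. With $k$ surrogate constraints the worst loss is asymptotically $n\ln k/k$, provided that $k\to\infty$ and $k=o(\sqrt n\ln n)$. It reaches order $\sqrt n$ when $k$ is of order $\sqrt n\ln n$, and keeps that order for all larger $k$ bounded by a fixed power of $n$.

The polynomial running time concerns the choice of the multipliers. Evaluating $S(\mathbf U)$ by vertex enumeration takes polynomially many function evaluations when $k$ is fixed, but not in general. We have not determined the leading constant in the range where the ratio has order $\sqrt n$, nor the order of the ratio for superpolynomial $k$.
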